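# RECOVERING SMOOTH BOUNDARIES IN DEPENDENT RANDOM FIELDS: MINIMAX RATES UNDER MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much dependence the noise may have before it slows down the recovery of a set. The set is the subgraph in $[0,1]^d$ of a function of known Hölder smoothness $\gamma$, observed at $n$ uniform random points. The noise is centered, its law may depend on $n$ and on the design, and its sum over any $w$ points has conditional $p$-th moment at most $w^{hp/2}$, where $p\ge2$ and $1\le h<2$. We determine the minimax rate in probability. It equals the rate for independent noise if and only if $p(2-h)/2>\gamma/(\gamma+d-1)$. Exactly one logarithm is lost at equality, and a power of $n$ below it. For $p=2$, $\gamma>1$ and $h\ne2-1/d$, we also determine the worst-case rate of least squares. It is optimal when $h>2-1/d$ and polynomially suboptimal when $h<2-1/d$, even for uncorrelated noise.

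**Mathematics Subject Classification.** 60E15, 62C20, 62G05, 62G20, 62M40.

*Keywords and phrases:* Recovery of sets, minimax lower bounds, dependent noise, $M$-estimation, multiscale tests.

## 1. INTRODUCTION

Change-points are remarkably insensitive to dependence. Long memory slows down the estimation of a mean, but a jump in that mean can still be located at the usual rate [14, 15]. Chambaz [8] carried this principle over to partitions of a multidimensional domain. He measures dependence by an exponent $h<2$, such that a sum of $w$ noise variables has size $w^{h/2}$. His rate for the partition does not involve $h$.

He also compares his results with those of Mammen and Tsybakov [17], whose minimax rates for smooth boundaries require independent responses. This raises two questions. Do those rates survive dependence? If so, does minimum contrast estimation attain them?

#### *Example*

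Take a boundary of smoothness $\gamma=2$ in the plane, and assume that sums of $w$ noise variables have second moment at most $w^h$. Our results give the following worst-case rates in probability.

| Dependence | Best estimator | Least squares |
|---|---|---|
| $1\le h<4/3$ | $n^{-2/3}$ | $n^{-3/5}$ |
| $h=4/3$ | $n^{-2/3}\log n$ | $n^{-3/5}$ |
| $4/3<h<3/2$ | $n^{-(6-3h)/(7-3h)}$ | $n^{-3/5}$ |
| $3/2<h<2$ | $n^{-(6-3h)/(7-3h)}$ | $n^{-(6-3h)/(7-3h)}$ |

For independent Gaussian noise, the minimax rate is $n^{-2/3}$.

#### *Aim of this paper*

We answer both questions for a partition of $[0,1]^d$ into two regions with known means, separated by the graph of a function in a known Hölder ball. Suppose that the sums of the noise are controlled in $L^p$. Put

$$s=\frac{\gamma}{\gamma+d-1},\qquad \alpha=\frac{p(2-h)}2,\qquad 
\psi_a(x)=\begin{cases}x^{-s}&\text{if }a>s,\\ x^{-s}\log x&\text{if }a=s,\\ x^{-a/(1+a-s)}&\text{if }0<a<s.\end{cases}$$

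#### *Results*

- The smallest error that can be guaranteed with probability $1-\eta$ is of order $\psi_\alpha(n\eta^{1/\alpha})$, for $\eta\le1/30$ and $n\eta^{1/\alpha}$ large. One estimator attains it without knowing $p$, $h$ or $\eta$ (Theorem 5.1).
- For $\gamma=1$, $p=2$ and $\alpha<1/d$, the slow rate already occurs when an image sampled once per pixel is partly hidden by a fixed stationary random set (Theorem 5.3).
- For $p=2$, $\gamma>1$ and $h\neq2-1/d$, the worst-case rate of least squares is $\psi_\beta(n)$, where $\beta=\min(2-h,1/d)$ (Theorem 6.1).

#### *Involved techniques*

Polynomial tails do not allow a union bound over a net of the Hölder ball. We take majority votes on thin curved plates of all sizes, and test each candidate boundary only against the plates next to it. The lower bounds use noise that imitates bumps of the boundary. Least squares is misled by noise that oscillates across a random piece of hyperplane.

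#### *Comparison with previous works*

The rate $n^{-s}$ for independent noise is due to Korostelev and Tsybakov [13] and Mammen and Tsybakov [17]. Han [10] proves the optimality of least squares for sets under independent Gaussian errors. Least squares is known to be suboptimal in some other problems, because of large entropy [4] or heavy tails [11].

Under dependence, the closest works are [8] and the recent paper [5] on rectangular patches. Our results do not contradict Theorem 5.4 of [8]. Its Assumption A7 confines all perturbations of volume $r$ to a set of volume $O(r)$, whereas smooth bumps of volume $r$ sweep a volume of order $r^s$. To our knowledge, the threshold $\alpha=s$, the rates at and below it, and the rate of least squares are new.

Several tools are borrowed. Estimators built from tests go back to Le Cam and Birgé, see [3], and multiscale anisotropic strips appear in [2]. Rare events are a standard source of lower bounds under moment conditions [9], and minimax quantiles are studied in [16]. The oscillating noise is a random ridgelet [7], related to the discrepancy of half-spaces [1]. Heavy-tailed random grains are a classical source of long memory [12].

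#### *Notation*

We write $D=d-1\ge1$, and $|G|$ for the Lebesgue measure of $G$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d,\gamma,L,p,h$, where $L$ is the Hölder constant. The inequalities of Chernoff, Khintchine, Rosenthal and Efron–Stein can be found in [6].

Section 2 contains the geometry and Section 3 the model. Section 4 controls the fluctuations. Section 5 establishes the minimax rate, and Section 6 the rate of least squares. Two proofs are postponed to the Appendix.

## 2. THE PARTITIONS AND THE ASSOCIATED PLATES

### 2.1. Boundaries and dyadic cubes

Points of $\mathcal X=[0,1]^d$ are written $(t,y)$ with $t\in[0,1]^D$. Fix $\gamma,L>0$ and let $\ell$ be the largest integer strictly less than $\gamma$. Let $\mathcal H$ be the set of $C^\ell$ functions $g:[0,1]^D\to[0,1]$ whose partial derivatives of order $\ell$ are $(\gamma-\ell)$-Hölder with constant $L$. Each $g$ splits $\mathcal X$ into $F_g=\{y\le g(t)\}$ and its complement.

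A *cube of level $j$* is a closed dyadic cube $Q=t_Q+2^{-j}[0,1]^D$ in $[0,1]^D$. Set

$$v_j=2^{-j(\gamma+D)},\qquad \varepsilon_j=2^{-j\gamma}=v_j^{s},\qquad m_j=2^{jD}=v_j^{s-1},\qquad k_j=nv_j .$$

There are $m_j$ cubes of level $j$. A bump over one of them has height of order $\varepsilon_j$ and volume of order $v_j$. Let $J$ be the last level with $k_J\ge1$, so that $\varepsilon_J\le Cn^{-s}$.

Let $u$ be the difference of two elements of $\mathcal H$. Consider the cubes $Q$ such that $\sup_Q|u|>\varepsilon_j$, where $j$ is the level of $Q$. Denote by $\mathcal Q(u)$ the maximal ones. They have disjoint interiors and cover $\{u\ne0\}$.

**Lemma 2.1.** *Let $j_0$ be a large enough constant integer, and let $Q\in\mathcal Q(u)$ have level $j$.*

*(i) We have $\sup_Q|u|\le2^\gamma\varepsilon_j$. The function $u_Q(z)=u(t_Q+2^{-j}z)/\varepsilon_j$ is $\min(\gamma,1)$-Hölder on $[0,1]^D$ with constant $C$.*

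*(ii) On some cube $Q'\subset Q$ of level $j+j_0$, the function $u$ has constant sign and $|u|\ge\varepsilon_j/2$. In particular, $\int_Q|u|\ge c_1v_j$ for a constant $c_1>0$.*

*Proof.* Since $|u|\le1$, we have $j\ge1$. Maximality, applied to the parent of $Q$, gives the bound on $\sup_Q|u|$.

The derivatives of order $\ell$ of $u_Q$ are $(\gamma-\ell)$-Hölder with constant $2L$. This proves (i) when $\gamma\le1$. When $\gamma>1$, the Taylor polynomial of $u_Q$ at any point is within $C$ of $u_Q$, hence bounded on the unit cube. Its coefficients are therefore bounded, and so is the gradient of $u_Q$.

For (ii), choose $Q'$ containing a point where $|u|>\varepsilon_j$, and apply (i). □

### 2.2. Plates

For each cube $Q$ of level $j$, let $\Pi_Q$ be a maximal set of polynomials of degree at most $\ell$ that is $\varepsilon_j$-separated in the supremum norm on $Q$. By Taylor's formula, there is a constant $a_0$ such that every $g\in\mathcal H$ is within $a_0\varepsilon_j$ of an element of $\Pi_Q$ on $Q$. Enlarge $j_0$ so that $2^{j_0\gamma}>4(a_0+1)$, and put $a_1=a_0+2^{(j_0+1)\gamma}$.

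**Definition 2.2.** A *plate of level $j$* is a set
$$T=\{(t,y):t\in Q,\ |y-\pi(t)|\le\varepsilon_j\}$$
contained in $\mathcal X$, where $Q$ has level $j\le J$ and $\pi\in\Pi_Q$. It is *attached* to $g$ if $\sup_Q|\pi-g|\le a_1\varepsilon_j$ and $T$ lies either inside $F_g$ or inside its complement.

There are finitely many plates, and those of level $j$ have volume $2v_j$.

**Proposition 2.3.** *At most $Cm_j$ plates of level $j$ are attached to any $g\in\mathcal H$. For $g,g'\in\mathcal H$, let $\mathcal T(g,g')$ be the set of plates attached to both and contained in $F_g\triangle F_{g'}$. Then*
$$|F_g\triangle F_{g'}|\le Cn^{-s}+C\sum_{T\in\mathcal T(g,g')}|T|.$$

*Proof.* In a normed space of fixed dimension, a ball of radius $2a_1\varepsilon_j$ contains at most $C$ points that are $\varepsilon_j$-separated. This gives the first assertion.

Let $u=g-g'$. The cubes of $\mathcal Q(u)$ of level above $J-j_0$ contribute at most $C\varepsilon_J$ to $\int|u|$.

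Take $Q\in\mathcal Q(u)$ of level $j\le J-j_0$, and $Q'$ as in Lemma 2.1. Choose $\pi\in\Pi_{Q'}$ within $a_0\varepsilon_{j+j_0}$ of $(g+g')/2\in\mathcal H$. On $Q'$,
$$(a_0+1)\varepsilon_{j+j_0}<\varepsilon_j/4\le|u|/2 .$$
The corresponding plate $T$ therefore lies strictly between the two graphs. It is attached to both by the choice of $a_1$, and $\int_Q|u|\le2^\gamma v_j\le C|T|$. Distinct cubes give distinct plates. □

## 3. MODEL, OBSERVATIONS, RISK

Except in Section 5.3, the points $X_1,\dots,X_n$ are independent and uniform on $\mathcal X$, and we observe them together with
$$Y_i=\mathbb 1\{X_i\in F_g\}+Z_i,\qquad g\in\mathcal H .$$
Fix $p\ge2$ and $h\in[1,2)$. We make one assumption on the noise.

**M$(p,h)$:** Almost surely, $\mathbb E(Z_i\mid X_1^n)=0$ for all $i$, and for every $I\subset\{1,\dots,n\}$,
$$\mathbb E\Big(\Big|\sum_{i\in I}Z_i\Big|^p\ \Big|\ X_1^n\Big)\le(\#I)^{hp/2}=(\#I)^{p-\alpha}.$$

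**Remark 3.1** (on Assumption **M**). For $p=2$, this is Assumption A6a of [8] with constant one. Assumption A6b there requires a bound of this type for every $p$. Conditionally uncorrelated centered variables of unit variance satisfy **M**$(2,1)$. Stationarity is not required. Unlike [8], we do not require the noise to come from a field independent of the design; see, however, Remark 5.2 and Theorem 5.3.

**Definition 3.2.** For a set-valued estimator $\hat F$, let $r_n(\hat F,\eta)$ be the infimum of the numbers $r$ such that
$$\mathbb P\big(|\hat F\triangle F_g|>r\big)\le\eta$$
for all $g\in\mathcal H$ and all noise laws satisfying **M**$(p,h)$. The *minimax quantile* is $r_n(\eta)=\inf_{\hat F}r_n(\hat F,\eta)$.

## 4. CONTROLLING RANDOM FLUCTUATIONS SCALE BY SCALE

For measurable $G\subset\mathcal X$, write
$$N(G)=\sum_i\mathbb 1\{X_i\in G\},\qquad \Sigma(G)=\sum_iZ_i\mathbb 1\{X_i\in G\}.$$

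**Lemma 4.1.** *Under **M**$(p,h)$, we have $\mathbb P\big(|\Sigma(G)|\ge N(G)/4\big)\le C(n|G|)^{-\alpha}$. This remains true for independent design points whose average law is uniform.*

*Proof.* Put $k=n|G|$. Chernoff's bound gives $\mathbb P(N(G)<k/2)\le e^{-k/8}$. When $N(G)\ge k/2$, Markov's inequality bounds the conditional probability by $4^p(k/2)^{-\alpha}$. □

The three forms of the rate come from the next lemma.

**Lemma 4.2.** *Let $a>0$, and let $B_0,\dots,B_J$ be nonnegative random variables with*
$$\mathbb P(B_j>0)\le Cm_jk_j^{-a},\qquad \mathbb EB_j\le C\varepsilon_jk_j^{-a}.$$
*If $a\ge s$, assume also that $B_j\le C\varepsilon_j$. Let $\eta\in(0,1)$ satisfy $\nu=n\eta^{1/a}\ge2$. Then $\sum_jB_j\le C'\psi_a(\nu)$ with probability at least $1-\eta$, where $C'$ does not depend on $n$ or $\eta$.*

*Proof.* Note that $k_j^{-a}=\eta(\nu v_j)^{-a}$.

Suppose that $a\ge s$. The levels with $v_j<1/\nu$ contribute at most $C\nu^{-s}$. The expected contribution of the others is at most
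$$C\eta\nu^{-a}\sum_{v_j\ge1/\nu}v_j^{s-a}\le C\eta\,\psi_a(\nu),$$
and Markov's inequality concludes.

Suppose that $a<s$, and put $v=C_0\psi_a(\nu)$. The probability that $B_j>0$ for some level with $v_j>v$ is at most
$$C\eta\nu^{-a}v^{-(1+a-s)}=C\eta\,C_0^{-(1+a-s)}.$$
This is at most $\eta/2$ for a large constant $C_0$. The other levels have expected contribution at most $C\eta\nu^{-a}v^{s-a}\le C\eta v$. Apply Markov's inequality again. □

Least squares needs uniform control, which has a different exponent. Put
$$\mathcal D(G)=|\Sigma(G)|+\big|N(G)-n|G|\big| .$$

**Lemma 4.3.** *Assume **M**$(2,h)$ with $h\ne2-1/d$. Let $\gamma>1$, $\beta=\min(2-h,1/d)$ and $g\in\mathcal H$. For each cube $Q$ of level $j\le J$, there is a random variable $S_Q$ with*
$$\mathbb ES_Q^2\le Ck_j^{2-\beta}$$
*and the following almost sure property. Whenever $g'\in\mathcal H$ and $Q\in\mathcal Q(g'-g)$, the parts of $F_{g'}\setminus F_g$ and of $F_g\setminus F_{g'}$ lying over $Q$ both satisfy $\mathcal D\le S_Q$.*

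The proof is in Appendix 7.1.

## 5. THE MINIMAX RATE

### 5.1. Definition of the estimator

A plate $T$ votes "inside" if $\sum_{X_i\in T}(Y_i-1/2)>0$, and "outside" otherwise. It *contradicts* $g$ if it is attached to $g$ and its vote disagrees with its position relative to $F_g$. Define
$$B(g)=\sum_{T\text{ contradicts }g}|T|,\qquad \hat g\in\arg\min_{g\in\mathcal H}B(g).$$
The criterion takes finitely many values, so the minimum is attained. Fixing one minimizer for each pattern of votes makes $\hat g$ measurable. The construction uses only $n,d,\gamma,L$.

### 5.2. Rate of convergence

**Theorem 5.1.** *Let $d\ge2$, $\gamma,L>0$, $p\ge2$ and $1\le h<2$. There are constants $c,C$ such that, whenever $0<\eta\le1/30$ and $\nu=n\eta^{1/\alpha}\ge C$,*
$$c\,\psi_\alpha(\nu)\le r_n(\eta)\le r_n(F_{\hat g},\eta)\le C\,\psi_\alpha(\nu).$$
*For each $n$ and $\eta$, the lower bound holds with a single known noise law, which does not depend on $g$ and satisfies $|Z_i|\le1$.*

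*Proof.* **Step 1: upper bound.** Let $g$ be the true function. Each plate of $\mathcal T(g,\hat g)$ contradicts $g$ or $\hat g$. Since $B(\hat g)\le B(g)$, Proposition 2.3 gives
$$|F_{\hat g}\triangle F_g|\le Cn^{-s}+CB(g).$$
A plate $T$ can contradict $g$ only if $|\Sigma(T)|\ge N(T)/4$. At level $j$, this has probability at most $Ck_j^{-\alpha}$ by Lemma 4.1. At most $Cm_j$ plates of that level are attached to $g$, each of volume $2v_j$. The contributions of the levels to $B(g)$ thus satisfy Lemma 4.2 with $a=\alpha$. Finally, $n^{-s}\le C\psi_\alpha(\nu)$.

**Step 2: bumps.** Fix a smooth, nonnegative, nonzero function $\varphi$ with compact support in $(0,1)^D$. For $Q$ of level $j$, put
$$\varphi_Q(t)=\varepsilon_j\varphi\big(2^j(t-t_Q)\big),\qquad A_Q=\{(t,y):1/2<y\le1/2+\varphi_Q(t)\}.$$
For a finite family $\mathcal R$ of cubes with disjoint interiors, let $g_{\mathcal R}=1/2+\sum_{Q\in\mathcal R}\varphi_Q$. At most two terms enter any Hölder difference. After multiplying $\varphi$ by a small constant, all the $g_{\mathcal R}$ therefore belong to $\mathcal H$. We have $|A_Q|=bv_j$, where $b=\int\varphi\in(0,1]$.

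Below, $I$ is a set of $w\ge1$ indices, and $n_Q=\#\{i\in I:X_i\in A_Q\}$.

**Step 3: lower bound for $\alpha>s$.** Let $j$ be the first level with $v_j\le c_0/\nu$, for a small constant $c_0$. Then $\eta k_j^\alpha\le c_0^\alpha$. Call a cube of level $j$ *light* if $N(A_Q)\le8k_j$. This has probability at least $7/8$.

Independently of each other and of the design, take a Bernoulli variable $\zeta$ of mean $10\eta$ and variables $\xi_Q$ uniform on $\{-1/2,1/2\}$. Set
$$Z_i=\zeta\sum_{Q\text{ light}}\xi_Q\mathbb 1\{X_i\in A_Q\}.$$
This noise is centered. Over light cubes,
$$\sum n_Q^2\le(8k_j)^{2-h}\sum n_Q^h\le(8k_j)^{2-h}w^h .$$
By Khintchine's inequality, the conditional $p$-th moment of $\sum_IZ_i$ is at most $C\eta k_j^\alpha w^{hp/2}$. Hence **M**$(p,h)$ holds for small $c_0$.

Draw independent fair bits $\omega_Q$, and let the truth be $g_{\mathcal R}$ with $\mathcal R=\{Q:\omega_Q=1\}$. Fix an estimator and condition on $\zeta=1$.

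For a given $Q$, the event that $Q$ is light and $\omega_Q+\xi_Q=1/2$ has probability at least $7/16$. Given this event, the design and the variables of the other cubes, the data are determined while $\omega_Q$ is still fair. For at least one value of $\omega_Q$, the estimator misclassifies half of $A_Q$ or more.

Let $W\in[0,1]$ be the proportion of cubes for which at least half of $A_Q$ is misclassified. We have shown that $\mathbb E(W\mid\zeta=1)\ge7/32$. Consequently
$$\mathbb P(W\ge1/10)\ge10\eta\,(7/32-1/10)>\eta .$$
On this event the loss is at least $bm_jv_j/20$. Some fixed truth has at least the average probability of such a loss. Thus $r_n(\eta)\ge b\varepsilon_j/20\ge c\nu^{-s}$.

**Step 4: a noise law for $\alpha\le s$.** Now let $j$ be the first level with $v_j\le c_0\nu^{-\alpha/(1+\alpha-s)}$. Write $m=m_j$ and $k=k_j$. Then $m\to\infty$ as $\nu\to\infty$, and
$$c\,c_0^{1+\alpha-s}\le\frac{\eta k^\alpha}{m}\le c_0^{1+\alpha-s}.\tag{1}$$
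Since $p-\alpha>1$, we can fix $\theta\in(0,1)$ with $(1-\theta)(p-\alpha)>1$. Put
$$M=1\ \text{ if }\alpha<s,\qquad M=1+\lfloor(\theta/\gamma)\log_2m\rfloor\ \text{ if }\alpha=s .$$
In both cases $Mv_j\asymp\psi_\alpha(\nu)$.

For $0\le l<M$, select each cube of level $j+l$ with probability $q_l=2^{l\gamma}/m$. All selections are independent, and independent of the design. In both cases,
$$q_lk_{j+l}^\alpha=k^\alpha/m,\qquad q_lm_{j+l}v_{j+l}=v_j,\qquad \sum_lq_l\le Cm^{\theta-1}.\tag{2}$$
Let $\mathcal R$ be the family of maximal selected cubes, and let $A=\bigcup_{Q\in\mathcal R}A_Q$.

Let $\mathcal E$ be the event that $N(A_Q)\le2k_{j+l}$ for every $l<M$ and every cube $Q$ of level $j+l$. By (1), $k_{j+l}\ge cm^{(1-\theta)/s}$ once $c_0$ is fixed. The number of these cubes is polynomial in $m$. Chernoff's bound therefore gives $\mathbb P(\mathcal E)\to1$ as $\nu\to\infty$, uniformly in $\eta$.

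Let $\zeta$ be an independent variable equal to $1$ and to $-1$ with probability $10\eta$ each, and to $0$ otherwise. Set
$$Z_i=\zeta\,\mathbb 1_{\mathcal E}\,\mathbb 1\{X_i\in A\}.\tag{3}$$
This noise is centered, and it vanishes outside $\mathcal E$. Fix a design in $\mathcal E$. Then $|\sum_IZ_i|\le|\zeta|S$, where $S$ is the sum of $n_Q$ over all selected cubes. Rosenthal's inequality for independent nonnegative variables gives
$$\mathbb ES^p\le C\sum_lq_l\sum_{Q\text{ of level }j+l}n_Q^p+C(\mathbb ES)^p .$$
At each level, $\sum_Qn_Q\le w$ and $n_Q\le\min(w,2k_{j+l})$. By (2), the first term is at most
$$C\frac{k^\alpha}m\,w\sum_lk_{j+l}^{-\alpha}\min(w,k_{j+l})^{p-1}\le C\frac{k^\alpha}m\,w^{p-\alpha}.$$
Here the sum is geometric on both sides of $k_{j+l}=w$, because $0<\alpha<p-1$.

Also by (2), $\mathbb ES\le\min(Cm^{\theta-1}w,\,2Mk)$. Since $M\le C\log m$, the choice of $\theta$ gives
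$$(\mathbb ES)^p\le C(m^{\theta-1}w)^{p-\alpha}(Mk)^\alpha\le C\frac{k^\alpha}m\,w^{p-\alpha}.$$
The constants in these two bounds do not depend on $c_0$. As $\mathbb E|\zeta|^p=20\eta$, (1) shows that **M**$(p,h)$ holds for small $c_0$.

**Step 5: lower bound for $\alpha\le s$.** Put $V=|A|/(bv_j)$. Let $V'\ge V$ be the sum of $|A_Q|/(bv_j)$ over all selected cubes. By (2), $\mathbb EV'=M$ and $\operatorname{Var}V'\le M$. Hence $\mathbb EV^2\le2M^2$.

A selected cube is maximal with conditional probability at least $1-\sum_lq_l$, so $\mathbb EV\ge0.9M$ for large $\nu$. The Cauchy–Schwarz inequality yields $\mathbb P(V\ge M/10)\ge0.8^2/2$. For large $\nu$, the event
$$\mathcal E'=\mathcal E\cap\{|A|\ge bMv_j/10\}$$
thus has probability at least $1/4$.

Apply an estimator to the responses $\mathbb 1\{X_i\in F_{1/2}\cup A\}$. On $\mathcal E'$, its output is at distance at least $bMv_j/20$ from $F_{1/2}$ or from $F_{1/2}\cup A=F_{g_{\mathcal R}}$. One of these two alternatives occurs, together with $\mathcal E'$, with probability at least $1/8$.

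In the first case, take the truth $g=1/2$. The responses above are the ones observed on $\mathcal E\cap\{\zeta=1\}$. The probability of such an error is at least $10\eta/8>\eta$.

In the second case, draw the truth with the law of $g_{\mathcal R}$, independently of the noise. When $\zeta=0$ the responses are noiseless. The average probability of such an error is at least $(1-20\eta)/8>\eta$.

In both cases, $r_n(\eta)\ge bMv_j/20\ge c\psi_\alpha(\nu)$. □

**Remark 5.2** (on the maximal inequality A6 of [8]). The noise (3) has constant sign, so $\sup_F|\Sigma(F\cap G)|\le|\Sigma(G)|$ for any class of sets $F$. It therefore satisfies A6 with the same $h$. Conversely, A6 supplies the conditional tail bound used in Lemma 4.1. For $p=2$ and $h\ge2-s$, Theorem 5.1 thus also holds under A6 with constant one. Moreover, on the design event $\mathcal E$, the noise (3) is the restriction of a field independent of the design.

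### 5.3. A stationary example

The noise (3) depends on $n$ and is concentrated near one hyperplane. For Lipschitz boundaries, a fixed stationary mechanism produces the same polynomial loss.

Let $\Delta=\{(t,y)\in\mathbb R^d:0\le y\le L(1-\|t\|)\}$. Let $O$ be the union of the cones $x+R\Delta$, where $(x,R)$ runs over a Poisson process on $\mathbb R^d\times[1,\infty)$ of intensity
$$\lambda R^{-d(1+\alpha)-1}\,dx\,dR .$$
Take $n=K^d$ and divide $\mathcal X$ into $n$ equal pixels. Draw one uniform point in each, independently of each other and of $O$, as in Remark 5.7 of [8]. We observe the occluded image
$$Y_i=\max\big(\mathbb 1\{X_i\in F_g\},\ \mathbb 1\{KX_i\in O\}\big).$$

**Theorem 5.3.** *Let $\gamma=1$ and $0<\alpha<1/d$, and fix $\lambda>0$ small enough. Then $Z_i=Y_i-\mathbb E(Y_i\mid X_1^n)$ satisfies **M**$(2,2-\alpha)$. For fixed $\eta\le1/30$, the minimax quantile over $g\in\mathcal H$ in this model is of exact order $\psi_\alpha(n)$ as $K\to\infty$.*

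*Proof.* The mean number of cones containing two given points $x,x'$ is at most
$$C\lambda\int_{\max(1,\,c\|x-x'\|)}^\infty R^{-d\alpha-1}dR\le C\lambda(1+\|x-x'\|)^{-d\alpha}.$$
The Poisson void probabilities show that $\operatorname{Cov}(\mathbb 1_O(x),\mathbb 1_O(x'))$ lies between zero and this mean number. Summing over pairs among $w$ points in distinct unit cells gives at most $C\lambda w^{2-\alpha}$. Since $Z_i=0$ on $F_g$, Assumption **M**$(2,2-\alpha)$ holds for small $\lambda$.

We may also assume that $\mathbb P(x\in O)\le1/4$. A plate $T$ contradicting the truth then still satisfies $|\Sigma(T)|\ge N(T)/4$. Step 1 above gives the upper bound.

Call a cone *special* if
$$R\in[r,2r],\qquad x\in[K/4,3K/4]^D\times[K/2-Lr/2,\,K/2].$$
For $r\ge1$, the mean number of special cones is a constant times $K^Dr^{-D-d\alpha}$. Choose $r$ so that it equals one. Then $r\to\infty$ and $r=o(K)$.

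Adding a special cone, scaled by $1/K$, to $F_{1/2}$ produces a set $F_g$ with $g\in\mathcal H$ and
$$|F_g\setminus F_{1/2}|\ge c(r/K)^d\asymp\psi_\alpha(n).$$
Compare two situations. In the first, the truth is $1/2$ and $O$ has exactly one special cone. In the second, the truth is built from an independent special cone drawn from the normalized intensity, and $O$ has none. The data have the same conditional law, and both conditioning events have probability $1/e$. Every estimator therefore errs by $c\psi_\alpha(n)$ with probability at least $1/(2e)>\eta$ for some truth. □

## 6. THE CASE OF THE MINIMUM CONTRAST ESTIMATOR

### 6.1. Definition of the estimator

We return to the model of Section 3. Let $\tilde g$ be any measurable minimizer over $\mathcal H$ of
$$\mathcal C(g')=\sum_i\big(Y_i-\mathbb 1\{X_i\in F_{g'}\}\big)^2 .$$
This is the criterion of [8] for a change in the mean, with the two means known. If $g$ is the truth, then
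$$\mathcal C(g')-\mathcal C(g)=N(F_{g'}\triangle F_g)-2\Sigma(F_{g'}\setminus F_g)+2\Sigma(F_g\setminus F_{g'}).\tag{4}$$

### 6.2. Rate of convergence

**Theorem 6.1.** *Let $p=2$, $\gamma>1$ and $h\in[1,2)\setminus\{2-1/d\}$, and put $\beta=\min(2-h,1/d)$. For fixed $\eta\le1/30$,*
$$r_n(F_{\tilde g},\eta)\asymp\psi_\beta(n)=n^{-\beta/(1+\beta-s)}\qquad(n\to\infty),$$
*with constants that may depend on $\eta$. When $h<2-1/d$, the lower bound holds for a centered noise whose conditional covariance matrix is the identity.*

**Remark 6.2.** Since $\gamma>1$, we have $\beta\le1/d<s$. For $h<2-1/d$ we also have $\beta<\alpha$, so $\psi_\beta(n)/\psi_\alpha(n)$ grows polynomially. Least squares is thus suboptimal throughout the range where the independent-noise rate is attainable.

*Proof.* **Step 1: upper bound.** Put $u=\tilde g-g$. Let $\mathcal Q'$ consist of the cubes of $\mathcal Q(u)$ of level at most $J$. Outside their union, $|u|\le\varepsilon_J$. Let $S_0$ be the sum of $|Z_i|$ over the design points within vertical distance $\varepsilon_J$ of the graph of $g$. Then $\mathbb ES_0\le2n\varepsilon_J$.

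Lemma 4.3, identity (4) and $\mathcal C(\tilde g)\le\mathcal C(g)$ give
$$n\sum_{Q\in\mathcal Q'}\int_Q|u|\le N(F_{\tilde g}\triangle F_g)+2\sum_{Q\in\mathcal Q'}S_Q\le2S_0+6\sum_{Q\in\mathcal Q'}S_Q .$$
Call a cube of level $j$ *bad* if $S_Q>c_1k_j/12$. By Lemma 2.1(ii), the terms of the other cubes amount to at most half of the left side. Hence
$$\int|u|\le\varepsilon_J+\frac{4S_0}n+12\sum_{j\le J}B_j,\qquad B_j=\frac1n\sum_{Q\text{ bad of level }j}S_Q .$$
By Lemma 4.3, $\mathbb P(Q\text{ bad})\le Ck_j^{-\beta}$ and $\mathbb E(S_Q\mathbb 1\{Q\text{ bad}\})\le Ck_j^{1-\beta}$. Lemma 4.2 applies with $a=\beta<s$. Markov's inequality handles $S_0$.

**Step 2: an uncorrelated noise.** For $h>2-1/d$, the lower bound follows from Theorem 5.1. Assume now that $\beta=1/d$, and take the truth $g=1/2$.

Let $j$ be the first level with $m_j\ge C_0k_j^{1/d}$, for a large constant $C_0$. Write $m=m_j$ and $k=k_j$. Then $v_j\asymp\psi_{1/d}(n)$ and $k\to\infty$. Put $\delta=1/(3\lceil k^{1/d}\rceil)$. For large $n$, we have $\delta\le1/8$ and $m\delta\ge C_0/6$.

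Over each cube $Q$ of level $j$, use coordinates $(z,y')$ given by
$$t=t_Q+2^{-j}z,\qquad y=1/2+b_0\varepsilon_jy',$$
where $b_0\le1/6$ is a small constant. In these coordinates, divide the box $R_Q=[1/3,2/3]^D\times[1,2]$ into cubic cells of side $\delta$. Call a design point of $R_Q$ *isolated* if it is alone in its cell.

Let $H(z)=\langle U,z\rangle+U_0$, with $U$ and $U_0$ independent. Here $U_0$ is uniform on $[1/2,5/2]$, and $U$ has a smooth radial density supported in $\{\|U\|\le1/(8\sqrt D)\}$.

Fix a bounded function $f$, supported in $[-1,1]$ and orthogonal to the polynomials of degree less than $d$, with $\int_{-1}^0f=1$. To obtain one, project $\mathbb 1_{[-1,0]}$ onto the orthogonal complement of those polynomials in $L^2[-1,1]$ and normalize. Define
$$\Xi(z,y')=f\big((y'-H(z))/\delta\big).$$
We prove in Appendix 7.2 that, for $x,x'\in[1/3,2/3]^D\times[1,2]$,
$$|\mathbb E\,\Xi(x)\Xi(x')|\le C\delta\,(1+\|x-x'\|/\delta)^{-d-1}.\tag{5}$$

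Choose $H$, a uniform cube $Q$ of level $j$ and a fair sign $\xi$, independently of each other and of the design. Set $W_i=\xi\mu\,\Xi(z_i,y_i')$ if $X_i$ is an isolated point of $R_Q$, and $W_i=0$ otherwise. The amplitude $\mu>0$ is fixed next.

Let $\Gamma$ be the covariance matrix of $W$ given the design. Each cell holds at most one isolated point, so by (5) every row of $\Gamma$ has absolute sum at most $C_1\mu^2\delta/m$. Take $\mu^2=m/(C_1\delta)$, so that $\Gamma\preceq\mathrm{Id}$.

Toss an independent fair coin. On heads let $Z=W$. On tails let $Z$ be, given the design, centered Gaussian with covariance $2\,\mathrm{Id}-\Gamma$. The resulting noise is centered with conditional covariance $\mathrm{Id}$.

**Step 3: failure of least squares.** Condition on heads, $\xi=1$ and $U_0\in[5/4,7/4]$. This event has probability $1/16$. Condition also on $Q$ and $H$; the design is still uniform.

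Fix a smooth function $\chi$ with values in $[0,1]$, compactly supported in $(0,1)^D$ and equal to one on $[1/3,2/3]^D$. On the unit cube $0\le H\le3$, so for small $b_0$,
$$g'(t)=1/2+b_0\varepsilon_j\chi(z)H(z)$$
belongs to $\mathcal H$, and $g'\ge g$. The count $N(F_{g'}\setminus F_g)$ has mean at most $k/2$. It is therefore at most $k$ with probability tending to one.

We have $\Sigma(F_{g'}\setminus F_g)=\mu V$, where $V$ is the sum of $\Xi$ over the isolated points of the slab
$$\{z\in[1/3,2/3]^D,\ H(z)-\delta\le y'\le H(z)\}\subset R_Q .$$
A cell has probability $b_0v_j\delta^d\le1/(6n)$. Hence
$$\mathbb EV=(1-b_0v_j\delta^d)^{n-1}\,b_0\,3^{-D}k\delta\ge ck\delta .$$
Resampling one design point changes $V$ by at most $C$. It changes nothing unless the old or the new point lies in a cell meeting the slab, an event of probability at most $Cv_j\delta$. The Efron–Stein inequality gives $\operatorname{Var}V\le Ck\delta$.

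Since $k\delta\to\infty$, we obtain $V\ge ck\delta$ with probability tending to one, uniformly in $Q$ and $H$. By (4),
$$\mathcal C(g')-\mathcal C(g)\le k-2c\mu k\delta=k\big(1-2c\sqrt{m\delta/C_1}\big),$$
which is negative for large $C_0$.

On this event, every minimizer does strictly better than $g$. By (4), $F_{\tilde g}\triangle F_g$ must contain a point with nonzero noise. Such points lie in $R_Q$, so $\sup(\tilde g-g)\ge b_0\varepsilon_j$. By Lemma 2.1(i), $\mathcal Q(\tilde g-g)$ contains a cube of level at most $j+C$. Lemma 2.1(ii) then gives $|F_{\tilde g}\triangle F_g|\ge cv_j$. The unconditional probability of this error is at least $1/16-o(1)>\eta$. □

## 7. APPENDIX

### 7.1. Proof of Lemma 4.3

Write $k=k_j$. Map the curved box $\{t\in Q,\ |y-g(t)|\le2^\gamma\varepsilon_j\}$ onto $[0,1]^d$ by
$$(t,y)\longmapsto\Big(2^j(t-t_Q),\ \frac12+\frac{y-g(t)}{2^{\gamma+1}\varepsilon_j}\Big).$$
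This map multiplies all volumes by the same factor. Call *cells of generation $l$* the preimages of the dyadic cubes of side $2^{-l}$. When evaluating $\mathcal D$ or a volume, intersect the cell with $\mathcal X$. Almost surely, no design point lies on a cell boundary.

Let $l_*$ be the last generation with $k2^{-ld}\ge1$. For a cell $E$ of generation $l\le l_*$,
$$\mathbb E\,\mathcal D(E)^2\le2\,\mathbb EN(E)^h+2n|E|\le C(k2^{-ld})^h .$$
For a cell of generation $l_*$, put $\mathcal D^*(E)=n|E|+\sum_{X_i\in E}(1+|Z_i|)$. This bounds $\mathcal D$ on every subset of $E$. Conditional Minkowski's inequality gives $\mathbb E\,\mathcal D^*(E)^2\le C$.

Let $G$ be one of the sets in the lemma. By Lemma 2.1(i), its image lies between a horizontal hyperplane and a graph with Lipschitz constant $C$. These two surfaces meet at most $C2^{lD}$ dyadic cubes of side $2^{-l}$.

Decompose $G$ into its maximal cells of generation at most $l_*$ and a remainder. The parent of a maximal cell meets one of the two surfaces, so at most $C2^{lD}$ maximal cells have generation $l$. The remainder is covered by at most $C2^{l_*D}$ cells of generation $l_*$. Subadditivity and the Cauchy–Schwarz inequality give $\mathcal D(G)\le S_Q$, where
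$$S_Q=C\sum_{l\le l_*}\Big(2^{lD}\sum_{E\text{ of generation }l}\mathcal D(E)^2\Big)^{1/2}+C\Big(2^{l_*D}\sum_{E\text{ of generation }l_*}\mathcal D^*(E)^2\Big)^{1/2}.$$

The term of generation $l$ has second moment at most $Ck^h(2^{ld})^{2-1/d-h}$. The last term has second moment at most $Ck^{2-1/d}$. Since $h\ne2-1/d$, Minkowski's inequality and a geometric sum give
$$\mathbb ES_Q^2\le Ck^{\max(h,\,2-1/d)}=Ck^{2-\beta}.\qquad\square$$

### 7.2. Proof of inequality (5)

Let $\Phi(v)=\int f(v+v')f(v')\,dv'$. This function is bounded, supported in $[-2,2]$, and orthogonal to the polynomials of degree less than $d$. Write $x-x'=(z,y)$ and $\tau=\|z\|$.

For points of the box, the values of $U_0$ that make $\Xi$ nonzero lie in $[3/4,9/4]$, inside the range of $U_0$. Integrating over $U_0$ therefore gives
$$\mathbb E\,\Xi(x)\Xi(x')=\frac\delta2\,\mathbb E\,\Phi\Big(\frac{y-\langle U,z\rangle}\delta\Big).$$
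This is at most $C\delta$ in absolute value, and it vanishes unless $|y|\le\tau+2\delta$.

For $\tau>0$, the variable $\langle U,z\rangle/\tau$ has a smooth, compactly supported density $\varrho$ that does not depend on $z$. The last display equals
$$\frac{\delta^2}{2\tau}\int\Phi(v)\,\varrho\Big(\frac{y-\delta v}\tau\Big)\,dv .$$
Subtract from the factor involving $\varrho$ its Taylor polynomial of degree $d-1$ in $v$. The integral is unchanged, so the whole expression is at most $C\delta(\delta/\tau)^{d+1}$ in absolute value.

Whenever the expression is nonzero, $\|x-x'\|\le2\tau+2\delta$. Combining the two bounds proves (5). □
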